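# Faster Rates for Nonconvex-PL Minimax Optimization via Dual Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth minimax problems that satisfy the Polyak-Łojasiewicz (PL) condition in the dual variable, the best known complexity is $O(\kappa\epsilon^{-2}+\kappa^2\sigma^2\epsilon^{-4})$, due to Yang, Orvieto, Lucchi and He. Reaching a stationary point of the primal function costs a further $\tilde O(\kappa^5\sigma^2\epsilon^{-2})$. We show that the complexity is governed by a second ratio $\chi\in[1,\kappa]$, the weak-concavity modulus of the dual problem divided by its PL constant. A single-loop method with a final refinement finds a stationary point of both the objective and the primal function with
$$O\big(\sqrt{\kappa\chi}\,\epsilon^{-2}+\kappa\chi\sigma^2\epsilon^{-4}+\kappa^2\chi\sigma^2\epsilon^{-2}\big)$$
oracle calls, plus a term independent of $\epsilon$. Once $\chi$ exceeds an absolute constant, all three terms are optimal among zero-respecting algorithms. We also show that at high accuracy only the curvature near the dual maximizers matters. In particular, if the dual Hessian is uniformly continuous, the complexity for small $\epsilon$ is $O(\sqrt\kappa\,\epsilon^{-2}+\kappa\sigma^2\epsilon^{-4})$. This is the strongly concave rate, obtained without any concavity assumption.

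## 1 Introduction

Adversarial training, generative modeling and robust learning lead to problems of the form
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y),$$
where $f$ is $l$-smooth, nonconvex in $x$, and accessed through gradient estimates of variance $\sigma^2$. We study the *NC-PL setting*, in which $f(x,\cdot)$ satisfies the PL inequality with constant $\mu$ and need not be concave. Let $\kappa=l/\mu$ and $\Phi(x)=\max_yf(x,y)$, and let $\Delta$ denote the initial gap.

Yang et al. [15] proved that Smoothed-AGDA finds an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of $f$ with
$$O\Big(\frac{\kappa l\Delta}{\epsilon^2}+\frac{\kappa^2l\Delta\sigma^2}{\epsilon^4}\Big)\tag{1}$$
samples. They turn this point into a stationary point of $\Phi$ with $\tilde O(\kappa+\kappa^5\sigma^2\epsilon^{-2})$ more samples, and ask whether that cost can be reduced.

In the nonconvex-strongly-concave (NC-SC) setting, the optimal factors in the two terms of (1) are $\sqrt\kappa$ and $\kappa$. Pan and Li [14] recently proved that the first term of (1) is optimal over the whole NC-PL class, so the two settings do differ. This leaves a question: *which NC-PL problems are harder than NC-SC problems, and by how much?*

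We answer it in terms of a number $\tau\in[\mu,l]$ for which $f(x,\cdot)-\frac\tau2\|\cdot\|^2$ is concave, and the ratio $\chi=\tau/\mu$. Smoothness always permits $\tau=l$, so introducing $\tau$ does not shrink the problem class.

**Table 1.** Oracle calls needed for $\|\nabla\Phi(x)\|\le\epsilon$, with $l\Delta=1$. Terms independent of $\epsilon$ are omitted, as is a logarithm in the first row. The stochastic lower bounds are for zero-respecting algorithms.

| Result | Dual structure | Complexity |
|---|---|---|
| Smoothed-AGDA [15] | PL | $\kappa\epsilon^{-2}+\kappa^2\sigma^2\epsilon^{-4}+\kappa^5\sigma^2\epsilon^{-2}$ |
| Lower bound [14] | PL, $\sigma=0$ | $\kappa\epsilon^{-2}$ |
| Lower bounds [11, 18, 19, 22] | strongly concave | $\sqrt\kappa\epsilon^{-2}+\kappa\sigma^2\epsilon^{-4}$ |
| **Corollary 1** | PL | $\sqrt{\kappa\chi}\epsilon^{-2}+\kappa\chi\sigma^2\epsilon^{-4}+\kappa^2\chi\sigma^2\epsilon^{-2}$ |
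| **Theorem 4** (lower bound) | PL | $\sqrt{\kappa\chi}\epsilon^{-2}+\kappa\chi\sigma^2\epsilon^{-4}+\kappa^2\chi\sigma^2\epsilon^{-2}$ |
| **Corollary 2** (small $\epsilon$) | PL, $\nabla^2_{yy}f$ uniformly continuous | $\sqrt\kappa\epsilon^{-2}+\kappa\sigma^2\epsilon^{-4}$ |

### 1.1 Contributions

**Deterministic setting.** A single-loop momentum method needs $O(\sqrt{\kappa\chi}\,l\Delta\epsilon^{-2})$ gradients (Theorem 2). This improves the first term of (1) by the factor $\sqrt{l/\tau}$.

**Stochastic setting.** The second term of (1) improves by the factor $l/\tau$. A single-loop method with one sample per iteration already achieves this (Theorem 1). The sampling cost of passing to $\Phi$ falls from $\tilde O(\kappa^5\sigma^2\epsilon^{-2})$ to $O(\kappa^2\chi\sigma^2\epsilon^{-2})$, which is at most $O(\kappa^3\sigma^2\epsilon^{-2})$ on every NC-PL problem (Proposition 1).

**High accuracy.** Below an explicit threshold on $\epsilon$, the modulus $\tau$ may be measured near the dual maximizers only (Theorem 3). A uniformly continuous dual Hessian then gives $\chi=1$, however nonconcave $f(x,\cdot)$ is elsewhere. The two terms of (1) improve by $\sqrt\kappa$ and $\kappa$.

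**Lower bounds.** Theorem 4 matches all three terms of the general bound, for every $\chi$ between an absolute constant and $\kappa$.

### 1.2 Related Work

**PL conditions in minimax optimization.** Nouiehed et al. [13] analyzed multi-step gradient descent ascent (GDA) for NC-PL problems. The closest work to ours is [15], which builds on the smoothing method and potential function of Zhang et al. [17]. Laguel et al. [10] gave a high-probability analysis of the same algorithm. The use of proximal centers in both variables is due to Zheng et al. [21]. We adopt it, with a dual weight of order $\tau$ rather than $l$.

**NC-SC minimax optimization.** The deterministic rate $\sqrt\kappa\epsilon^{-2}$ is optimal [11, 18]. The stochastic rate $\kappa\epsilon^{-4}$ for Moreau-envelope stationarity is attained by SAPD+ [20] and by the single-loop method of [16], with matching lower bounds in [19, 22]. These upper bounds assume concavity in $y$.

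**Curvature in minimization.** A small weak-convexity modulus is known to help both accelerated and stochastic methods [3, 5]. Sufficiently smooth PL functions also admit strongly convex local rates [6, 8, 9]. Those results concern convergence to a fixed solution set. In our problem the dual solution set moves throughout the run, and the iterates must stay near it under noise that has only a finite variance. Our refinement step adapts Allen-Zhu's recursive regularization [1].

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $O(\cdot)$ hides only such constants.

**Assumption 1 (Lipschitz smoothness).** Between any two points $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes in norm by at most $l(\|x-x'\|+\|y-y'\|)$.

**Assumption 2 (PL condition in $y$).** The maximum defining $\Phi(x)$ is attained, $\Phi^*=\inf\Phi$ is finite, and $\|\nabla_yf(x,y)\|^2\ge2\mu[\Phi(x)-f(x,y)]$ for all $x,y$. Here $0<\mu\le l$.

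**Assumption 3 (Stochastic gradients).** Each oracle call uses fresh randomness and returns unbiased estimates $G_x,G_y$ of $\nabla_xf,\nabla_yf$, each with variance at most $\sigma^2$.

These are the assumptions of [15], and they are in force throughout. They imply that $\Phi$ is $l$-weakly convex and $2\kappa l$-smooth [13]. They also imply the error bound $\operatorname{dist}(y,\operatorname{Argmax}f(x,\cdot))\le\|\nabla_yf(x,y)\|/\mu$ [7].

**Definition 1 (Dual curvature).** Let $\tau\in[\mu,l]$ and $\varrho\in(0,\infty]$. We say that $f$ has *dual curvature* $(\tau,\varrho)$ if
$$f(x,y')\le f(x,y)+\langle\nabla_yf(x,y),y'-y\rangle+\tfrac\tau2\|y'-y\|^2\tag{2}$$
for all $y'$ whenever $\|\nabla_yf(x,y)\|\le\varrho$. We write $\chi=\tau/\mu$.

Every $f$ has dual curvature $(l,\infty)$. If $f(x,\cdot)$ is concave, not necessarily strongly, then $f$ has dual curvature $(\mu,\infty)$.

Unless stated otherwise, $p=6l$. Define
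$$P(z)=\min_x\Big\{\Phi(x)+\frac p2\|x-z\|^2\Big\},\qquad\Psi(y;z)=\min_x\Big\{f(x,y)+\frac p2\|x-z\|^2\Big\},$$
and let $b(z,w)=\Phi(z)-\Psi(w;z)$ be the duality gap of the proximal subproblem. We fix a number
$$\Delta\ge\Phi(x_0)-\Phi^*+b(x_0,y_0).$$
The main theorem of [15] also depends on both gaps. Its term $b_0$ is at least $2b(x_0,y_0)$.

**Definition 2 (Stationarity measures).** Let
$$\mathcal S(x,y)=\|\nabla\Phi(x)\|^2+\|\nabla_xf(x,y)\|^2+\kappa\|\nabla_yf(x,y)\|^2,$$
$$\mathcal M(z,w)=\|\nabla P(z)\|^2+\kappa^{-1}\|\nabla f(z,w)\|^2.$$

A point is $(\epsilon_1,\epsilon_2)$-stationary for $f$ if $\|\nabla_xf\|\le\epsilon_1$ and $\|\nabla_yf\|\le\epsilon_2$. Thus $\mathcal S\le\epsilon^2$ gives both an $\epsilon$-stationary point of $\Phi$ and an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of $f$. Our single-loop methods control $\mathcal M$, and the next result passes from $\mathcal M$ to $\mathcal S$.

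**Proposition 1 (Translation).** Let $f$ have dual curvature $(\tau,\infty)$. From a random point with $\mathbb E\mathcal M\le\epsilon^2$, one can compute a point with $\mathbb E\mathcal S\le C\epsilon^2$ using
$$O\Big(\sqrt{\kappa\chi}\log^2(2\kappa)+\frac{\kappa^2\chi\sigma^2}{\epsilon^2}\Big)$$
oracle calls.

**Remark 1.** Lemma A.1 gives $\mathcal M\le C(\|\nabla_xf\|^2+\kappa\|\nabla_yf\|^2)$. Proposition 1 with $\tau=l$ therefore applies to the output of Smoothed-AGDA, and replaces $\kappa^5$ by $\kappa^3$ in its translation cost. Theorem 4 shows that this exponent is sharp.

## 3 Stochastic Doubly Smoothed GDA

Both algorithms follow the saddle point of
$$F(x,y;q)=f(x,y)+\frac p2\|x-z\|^2-\tau\|y-w\|^2$$
while slowly moving the center $q=(z,w)$. Given a rate $a$, set
$$\alpha=\frac a{500},\qquad\gamma=\frac\alpha{6\chi},\qquad\beta=\frac\gamma{10}.$$

> **Algorithm 1.** Set $(z_0,w_0)=(x_0,y_0)$. For $t=0,\dots,T-1$:
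>
> 1. $x_{t+1}=x_t-\frac ap[G_x(x_t,y_t)+p(x_t-z_t)]$
> 2. $y_{t+1}=y_t+\frac a\tau[G_y(x_t,y_t)-2\tau(y_t-w_t)]$
> 3. $z_{t+1}=z_t+\beta(x_t-z_t)$ and $w_{t+1}=w_t+\alpha(y_t-w_t)$
>
> Output $(z_t,w_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Theorem 1.** Let $f$ have dual curvature $(\tau,\infty)$. With $a=\min\{\tau/(24l),\sqrt{\tau\Delta/(\sigma^2T)}\}$, Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathbb E\mathcal M(z_t,w_t)\le C\Big(\frac{\kappa l\Delta}T+\sigma\sqrt{\frac{\kappa\chi l\Delta}T}\Big).$$
Hence, for $\epsilon^2\le l\Delta$, it reaches $\mathbb E\mathcal M\le\epsilon^2$ with $O(\kappa l\Delta\epsilon^{-2}+\kappa\chi l\Delta\sigma^2\epsilon^{-4})$ samples.

**Remark 2.** The potential function of [15] evaluates $f$ at the noisy iterate, so dual noise is weighted by $l$. Ours evaluates envelopes at the slowly moving center and measures the dual error by $\tau$ times a squared distance. This is where the factor $l/\tau$ is saved.

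## 4 Accelerated Doubly Smoothed GDA

To improve the deterministic term as well, we apply Nesterov's momentum [12] in $y$. Let $G^B$ denote an average of $B$ oracle calls. Let $\operatorname{clip}_r$ denote projection onto the ball of radius $r\in[0,\infty]$ about the origin.

> **Algorithm 2.** Set $a=\frac15\sqrt{\tau/l}$, $z_0=x_0$ and $w_0=v_0=y_0$. For $t=0,\dots,T-1$:
>
> 1. $\bar y_t=(y_t+av_t)/(1+a)$
> 2. $x_{t+1}=z_t-\frac1pG^B_x(x_t,\bar y_t)$
> 3. $g_t=G^B_y(x_{t+1},\bar y_t)-2\tau(\bar y_t-w_t)$
> 4. $y_{t+1}=\bar y_t+\frac1{10l}g_t$ and $v_{t+1}=(1-a)v_t+a\bar y_t+\frac a\tau g_t$
> 5. $z_{t+1}=z_t+\beta\operatorname{clip}_r(x_t-z_t)$ and $w_{t+1}=w_t+\alpha(y_t-w_t)$
>
> Output $(z_t,w_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Theorem 2.** Let $f$ have dual curvature $(\tau,\infty)$. With $r=\infty$, Algorithm 2 satisfies
$$\frac1T\sum_{t<T}\mathbb E\mathcal M(z_t,w_t)\le C\sqrt{\kappa\chi}\Big(\frac{l\Delta}T+\frac{\sigma^2}B\Big).$$

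Take $T$ of order $\sqrt{\kappa\chi}\,l\Delta/\epsilon^2$ and $B$ of order $1+\sqrt{\kappa\chi}\,\sigma^2/\epsilon^2$. Proposition 1 then gives our general bound.

**Corollary 1.** If $f$ has dual curvature $(\tau,\infty)$ and $\epsilon^2\le l\Delta$, a point with $\mathbb E\mathcal S\le\epsilon^2$ can be found with
$$O\Big(\sqrt{\kappa\chi}\frac{l\Delta}{\epsilon^2}+\kappa\chi\frac{l\Delta\sigma^2}{\epsilon^4}+\kappa^2\chi\frac{\sigma^2}{\epsilon^2}+\sqrt{\kappa\chi}\log^2(2\kappa)\Big)$$
oracle calls. The last two terms can be dropped when $\epsilon^2\le l\Delta/\kappa$.

The corresponding range in [15] is $\epsilon^2\le l\Delta/\kappa^3$, up to logarithms. We now allow a finite $\varrho$.

**Theorem 3.** Let $f$ have dual curvature $(\tau,\varrho)$, and let
$$\epsilon\le c\min\Big\{\frac{\sqrt{l\Delta}}{\kappa^{3/2}},\ \frac{\varrho^2}{\kappa^{5/2}\sqrt{l\Delta}}\Big\}.\tag{3}$$
The procedure of Appendix E consists of a warm start, one run of Algorithm 2 with clipping and outlier rejection, and a translation. With probability at least $3/4$ it returns a point with $\mathcal S\le C\epsilon^2$. Its number of oracle calls is
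$$O\Big(\sqrt{\kappa\chi}\frac{l\Delta}{\epsilon^2}+\kappa\chi\frac{l\Delta\sigma^2}{\epsilon^4}\Big).$$

**Corollary 2.** Suppose that $f(x,\cdot)$ is $C^2$ and that, for some $r_0>0$,
$$\|\nabla^2_{yy}f(x,y)-\nabla^2_{yy}f(x,y')\|\le\mu\quad\text{for all }x\text{ and all }\|y-y'\|\le r_0.$$
If (3) holds with $\varrho=\mu r_0/4$, the guarantee of Theorem 3 is reached with
$$O\Big(\frac{\sqrt\kappa\,l\Delta}{\epsilon^2}+\frac{\kappa l\Delta\sigma^2}{\epsilon^4}\Big)$$
oracle calls.

**Remark 3.** The hypothesis holds whenever $\nabla^2_{yy}f$ is uniformly continuous. The radius $r_0$ affects the threshold (3) but not the complexity bound. No second derivatives in $x$ are assumed, and no Hessian is evaluated. There is no conflict with [14], whose hard instance is rescaled with $\epsilon$.

## 5 Lower Bounds

An algorithm started at the origin is *zero-respecting* if each query, and the output, is supported on coordinates that were nonzero in some earlier oracle answer [2, 4]. It may be randomized. Smoothed-AGDA and all the methods above are zero-respecting.

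**Theorem 4.** There are absolute constants $c,\chi_0>0$ with the following property. Let $\chi_0\mu\le\tau\le l$, $\sigma\ge0$ and $\epsilon^2\le cl\Delta$. Then there is an instance satisfying Assumptions 1–3, with dual curvature $(\tau,\infty)$ and $\Phi(0)-\Phi^*+b(0,0)\le\Delta$, on which every zero-respecting algorithm that makes at most
$$c\Big(\sqrt{\kappa\chi}\frac{l\Delta}{\epsilon^2}+\kappa\chi\frac{l\Delta\sigma^2}{\epsilon^4}+\kappa^2\chi\frac{\sigma^2}{\epsilon^2}\Big)$$
calls outputs a point with $\|\nabla\Phi\|>2\epsilon$ with probability at least $3/4$. The third term is necessary even when the origin is an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of $f$.

**Remark 4.** For $\tau=l$ and $\sigma=0$, this is the zero-respecting bound of Pan and Li [14]. Our construction uses their monotone gates and perspective scaling, quadratic paths in the manner of [11], and the random masking of [2]. The paths lengthen the chain without increasing $\tau$. A separate instance gives the third term.

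## 6 Conclusion

The gap between NC-PL and NC-SC complexity is controlled by the upward curvature of the dual problem, and at high accuracy only by its value near the dual maximizers. Our methods require knowledge of $\tau$, and of $\varrho$ in Theorem 3. Three questions remain:

- Can a method adapt to these parameters?
- Is the accelerated rate attainable without mini-batches?
- Does Theorem 4 extend to all randomized algorithms, or to classes with a fixed modulus of continuity for the dual Hessian?

# Appendix

## A Useful Lemmas

The lemmas of Appendices A and C hold for every $p\ge6l$, except that statements about $\mathcal M$ use $p=6l$. The functions $F(\cdot,y;q)$ and $\Phi+\frac p2\|\cdot-z\|^2$ are $\frac{5p}6$-strongly convex. For a center $q=(z,w)$, which we often suppress, we use the following notation.

- $x^*$ is the minimizer defining $P(z)$, so $\nabla P(z)=p(z-x^*)=\nabla\Phi(x^*)$.
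- $x(y)$ minimizes $F(\cdot,y)$, and $D(y)=F(x(y),y)=\Psi(y;z)-\tau\|y-w\|^2$.
- $e(x,y)=F(x,y)-D(y)\ge\frac{5p}{12}\|x-x(y)\|^2$. This quantity does not depend on $\tau$ or $w$.
- $\hat y$ is a maximizer of $D$, which exists because $\Psi\le P$. We set $\hat x=x(\hat y)$ and $\hat u=(\hat x,\hat y)$.
- $Q=D(\hat y)$ and $\Gamma=P(z)-Q\ge0$.
- $|(x,y)|^2=p\|x\|^2+\tau\|y\|^2$.

By Danskin's theorem, $\nabla F(\hat u)=0$. Equivalently,
$$\nabla_xf(\hat u)=p(z-\hat x),\qquad\nabla_yf(\hat u)=2\tau(\hat y-w).\tag{4}$$

**Lemma A.1.** For every center,

(a) $\tau\|\hat y-w\|^2\le\Gamma\le3\chi\tau\|\hat y-w\|^2$ and $p\|\hat x-x^*\|^2\le\frac{12}5\Gamma$;

(b) $\frac5{12p}\|\nabla P(z)\|^2\le b(z,w)\le\frac1{2\mu}\|\nabla_yf(z,w)\|^2+\frac1{10l}\|\nabla_xf(z,w)\|^2$;

(c) $\mathcal M(z,w)\le C(\|\nabla P(z)\|^2+l\Gamma)$.

*Proof.* (a) We have $\Gamma=P-\Psi(\hat y)+\tau\|\hat y-w\|^2$. By the PL condition and (4),
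$$0\le P-\Psi(\hat y)\le\Phi(\hat x)-f(\hat u)\le2\chi\tau\|\hat y-w\|^2.$$
Also, $\frac{5p}{12}\|x^*-\hat x\|^2\le e(x^*,\hat y)\le P-\Psi(\hat y)$.

(b) Strong convexity gives $\frac{5p}{12}\|z-x^*\|^2\le\Phi(z)-P(z)\le b$. For the upper bound, write $b=[\Phi(z)-f(z,w)]+e(z,w)$. Apply the PL condition to the first term and strong convexity to the second.

(c) Smoothness and (4) give $\|\nabla f(z,w)\|\le Cl(\|z-\hat x\|+\|w-\hat y\|)$. Now use (a) and $l/\tau\le\kappa$. ∎

Call a center *regular* if $4\tau\Gamma\le\varrho^2$. When $\varrho=\infty$, every center is regular. At a regular center, (4) and Lemma A.1(a) give $\|\nabla_yf(\hat u)\|\le\varrho$. So (2) applies at $\hat u$, and for all $x,y$,
$$F(\hat x,y)\le Q-\frac\tau2\|y-\hat y\|^2,\qquad F(x,\hat y)\ge Q+\frac{5p}{12}\|x-\hat x\|^2.\tag{5}$$
In particular, $\hat u$ is unique.

**Lemma A.2 (Moving the center).** Let $q'=q+\delta$ with $\delta=(\delta_z,\delta_w)$, and mark quantities at $q'$ with a prime. Put $\Lambda(x,y)=p\langle z-x,\delta_z\rangle+2\tau\langle y-w,\delta_w\rangle$. Then

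(a) $D'(y)\ge D(y)+\Lambda(x(y),y)-\frac p{10}\|\delta_z\|^2-\tau\|\delta_w\|^2$;

(b) $\Gamma'\le\Gamma+p\langle\hat x-x^*,\delta_z\rangle-2\tau\langle\hat y-w,\delta_w\rangle+|\delta|^2$;

(c) if both centers are regular, then $Q'\le Q+\Lambda(\hat u)+|\delta|^2$ and $|\hat u'-\hat u|\le3|\delta|$.

*Proof.* Expanding the squares gives
$$F'=F+\Lambda+\frac p2\|\delta_z\|^2-\tau\|\delta_w\|^2.\tag{6}$$
For (a), insert $F(x,y)\ge D(y)+\frac{5p}{12}\|x-x(y)\|^2$ into (6) and minimize over $x$.

For (b), combine $Q'\ge D'(\hat y)$, part (a), and $P(z')\le P(z)+p\langle z-x^*,\delta_z\rangle+\frac p2\|\delta_z\|^2$.

For the first claim of (c), use $Q'\le\max_yF'(\hat x,y)$ together with (5) and (6). For the second, add the inequalities (5) at both centers:
$$\tfrac56|\hat u'-\hat u|^2\le F(\hat x',\hat y)-F(\hat x,\hat y')+F'(\hat x,\hat y')-F'(\hat x',\hat y).$$
The right side equals $\Lambda(\hat x,\hat y')-\Lambda(\hat x',\hat y)$, which is at most $2|\hat u'-\hat u||\delta|$. ∎

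We now define the *tracking error* $R$. For Algorithm 1, let $R=|(x,y)-\hat u|^2$. For Algorithm 2, let $R=5E$, where
$$E=Q-D(y)+e(x,y)+\frac\tau2\|v-\hat y\|^2.$$
In both cases let $W=\Gamma+R$.

**Lemma A.3.** The following hold for both algorithms.

(a) At a regular center, $|(x,y)-\hat u|^2\le R$ and $p\|x-x^*\|^2\le5W$.

(b) If $q,q'$ are regular and the iterate is held fixed, then $\sqrt{R'}\le\sqrt R+14|\delta|$.

(c) If $x=z$ and $y=v=w$, then $W\le14b(z,w)$. For Algorithm 2 with $y=v=w$ and any $x$, we have $W\le9[P(z)-\Psi(w;z)]+5e(x,w)$.

*Proof.* Write $Q-D(y)=[Q-F(\hat x,y)]+e(\hat x,y)$. At a regular center, (5) then gives
$$E\ge\frac\tau2\big(\|y-\hat y\|^2+\|v-\hat y\|^2\big)+\frac{5p}{12}\big(\|\hat x-x(y)\|^2+\|x-x(y)\|^2\big).\tag{7}$$
This proves the first claim of (a). The second follows from it and Lemma A.1(a).

For Algorithm 1, part (b) follows from Lemma A.2(c). For Algorithm 2, write $E=Q-2D(y)+F(x,y)+\frac\tau2\|v-\hat y\|^2$. By Lemma A.2, (6) and (7), the first three terms increase in total by at most
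$$p\langle2x(y)-\hat x-x,\delta_z\rangle+2\tau\langle\hat y-y,\delta_w\rangle+4|\delta|^2\le6\sqrt E|\delta|+4|\delta|^2.$$
The last term increases by at most $5\sqrt E|\delta|+5|\delta|^2$. Hence $\sqrt{E'}\le\sqrt E+6|\delta|$, and $6\sqrt5<14$.

For (c), each of $\Gamma$, $Q-D(w)$ and $\tau\|w-\hat y\|^2$ is at most $P-\Psi(w)\le b$. Also $e(z,w)\le b$. This settles Algorithm 2. For Algorithm 1, use in addition $\Psi(\hat y)\ge Q\ge\Psi(w)$, which gives $\frac{5p}{12}\|z-\hat x\|^2\le f(z,\hat y)-\Psi(\hat y)\le b$. ∎

Let $R_t$ be the tracking error of iterate $t$ at the center $q_t$. Let $R_t^+$ be that of iterate $t+1$ at the old center $q_t$. Define
$$\nu_t=(1+\tfrac a2)[R_t^+-(1-a)R_t],\qquad d_t=\operatorname{clip}_r(x_t-z_t),\qquad U_t=5W_t+\frac p2\langle x_t-z_t,d_t\rangle,$$
with $r=\infty$ for Algorithm 1.

**Lemma A.4 (Descent).** If $q_t$ is regular, then $\Gamma_{t+1}\le W_t+\frac{\gamma p}{100}\|d_t\|^2$. If $q_{t+1}$ is also regular, then
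$$W_{t+1}\le(1-\gamma)W_t+\frac{\gamma p}{100}\|d_t\|^2+\nu_t,\tag{8}$$
$$P(z_{t+1})+W_{t+1}\le P(z_t)+W_t-\beta U_t+\nu_t.\tag{9}$$
If $q_t$ is regular and $\|x_t-z_t\|\le r$, then $\mathcal M(q_t)\le ClU_t$.

*Proof.* Drop the index $t$. Here $\delta_z=\beta d$ and $\delta_w=\alpha(y-w)$. Polarization, Lemma A.1(a) and Lemma A.3(a) give
$$-2\tau\langle\hat y-w,\delta_w\rangle=\alpha\tau\big(\|y-\hat y\|^2-\|\hat y-w\|^2-\|y-w\|^2\big)\le\alpha R-2\gamma\Gamma-\frac\tau\alpha\|\delta_w\|^2.$$
Young's inequality gives $p\langle\hat x-x^*,\delta_z\rangle\le\gamma\Gamma+\frac{3p}{5\gamma}\|\delta_z\|^2$. By Lemma A.2(b),
$$\Gamma_{t+1}\le(1-\gamma)\Gamma+\alpha R+\frac{3p}{5\gamma}\|\delta_z\|^2-\frac\tau\alpha\|\delta_w\|^2+|\delta|^2.$$
Since $\frac p\gamma\|\delta_z\|^2=\frac{\gamma p}{100}\|d\|^2$, the first claim follows.

By Lemma A.3(b) and $a\le\frac15$,
$$R_{t+1}\le(1+\tfrac a2)R^++196(1+\tfrac2a)|\delta|^2\le(1-\tfrac a2)R+\nu+\frac{490}a|\delta|^2.$$
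Add the last two displays. Because $1+490/a\le1/\alpha\le1/(6\gamma)$, the $\delta_w$ terms have a nonpositive sum, and the $\delta_z$ terms total at most $\frac p\gamma\|\delta_z\|^2$. Since $a/2-\alpha\ge\gamma$, this gives (8).

Let $h=\langle x-z,d\rangle\ge\|d\|^2$. Using $p\|x-x^*\|^2\le5W$,
$$P(z_{t+1})-P(z)\le-p\beta h+p\beta\langle x-x^*,d\rangle+\frac{p\beta^2}2\|d\|^2\le5\beta W-p\beta\Big(\frac34-\frac\beta2\Big)h.$$
Adding (8), with $\gamma=10\beta$, gives (9).

Finally, when no clipping occurs, $\|\nabla P(z)\|^2\le2p^2h+10pW$. Lemma A.1(c) then gives the last claim. ∎

When $\varrho=r=\infty$, we sum (9) and use $\Phi^*\le P\le\Phi$ and Lemma A.3(c). This yields
$$\frac1T\sum_{t<T}\mathbb E\mathcal M(q_t)\le\frac{Cl}{\gamma T}\Big(14\Delta+\sum_{t<T}\mathbb E\nu_t\Big).\tag{10}$$

## B Proofs for Stochastic Doubly Smoothed GDA

**Proof of Theorem 1.** Fix an iteration, with iterate $(x,y)$. Let $J=F(x,\hat y)-F(\hat x,y)$. By (5), $J\ge\frac5{12}R$ and $J\ge Q-F(\hat x,y)$. Strong convexity and strong concavity of $F$ give
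$$\langle\nabla_xF(x,y),x-\hat x\rangle-\langle\nabla_yF(x,y),y-\hat y\rangle\ge J+\tfrac5{12}R.$$
The function $F(\hat x,\cdot)$ is $3l$-smooth with maximum $Q$, so $\|\nabla_yF(\hat x,y)\|^2\le6lJ$. With $\nabla_xF(\hat u)=0$ and Assumption 1, this gives
$$\frac{\|\nabla_xF(x,y)\|^2}p+\frac{\|\nabla_yF(x,y)\|^2}\tau\le\Big(3p+\frac{2l^2}\tau\Big)\|x-\hat x\|^2+\frac l3\|y-\hat y\|^2+\frac{12l}\tau J\le\frac l\tau(4R+12J).$$
Expand $R^+$ and use $a\le\tau/(24l)$. Conditionally on the past,
$$\mathbb ER^+\le R-2a\big(J+\tfrac5{12}R\big)+\frac a{24}(4R+12J)+\frac{2a^2\sigma^2}\tau\le(1-a)R+\frac{2a^2\sigma^2}\tau.$$
Thus $\mathbb E\nu_t\le3a^2\sigma^2/\tau$. Since $\gamma=a/(3000\chi)$, the right side of (10) is at most $C(\chi l\Delta/(aT)+a\kappa\sigma^2)$. Substituting the value of $a$ proves the theorem. ∎

## C Proofs for Accelerated Doubly Smoothed GDA

Let $\xi_t=(\xi_t^x,\xi_t^y)$ be the errors of the two gradient estimates in iteration $t$. The next lemma is deterministic and holds for arbitrary errors.

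**Lemma C.1.** Suppose that $q_t$ is regular and $\|\nabla_yf(x_{t+1},\bar y_t)\|\le\varrho$. Let $m_t=(1-a)v_t+a\bar y_t$ and $\psi_t=5a(1+\frac a2)(m_t-\hat y)$. Then
$$\nu_t\le\langle\psi_t,\xi_t^y\rangle+\frac4l\|\xi_t\|^2.$$
The vector $\psi_t$ is determined before iteration $t$, and $\|\psi_t\|^2\le W_t/l$ whenever $q_t$ is regular.

*Proof.* Drop $t$, mark the new iterate with $+$, and keep the center fixed. Let $\bar g=\nabla_yF(x^+,\bar y)$, so that $g=\bar g+\xi^y$.

*Momentum step.* By (2) at $(x^+,\bar y)$,
$$D(y)+e(x^+,y)=F(x^+,y)\le F(x^+,\bar y)+\langle\bar g,y-\bar y\rangle,$$
$$Q\le F(x^+,\hat y)\le F(x^+,\bar y)+\langle\bar g,\hat y-\bar y\rangle-\frac\tau2\|\hat y-\bar y\|^2.$$
Since $v^+=m+ag/\tau$, convexity of the squared norm gives
$$\frac\tau2\|v^+-\hat y\|^2\le\frac{(1-a)\tau}2\|v-\hat y\|^2+\frac{a\tau}2\|\bar y-\hat y\|^2+a\langle g,m-\hat y\rangle+\frac{\|g\|^2}{50l}.$$
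Add these three inequalities with weights $1-a$, $a$ and $1$. Since $(1-a)(y-\bar y)+a(\hat y-\bar y)=a(\hat y-m)$, we obtain
$$Q-F(x^+,\bar y)+\frac\tau2\|v^+-\hat y\|^2\le(1-a)\big[E-e(x,y)-e(x^+,y)\big]+a\langle\xi^y,m-\hat y\rangle+\frac{\|g\|^2}{50l}.\tag{11}$$

*Dual ascent.* The function $F(x^+,\cdot)$ is $3l$-smooth, and $\langle\bar g,g\rangle\ge\frac12\|g\|^2-\frac12\|\xi^y\|^2$. Hence
$$F(x^+,\bar y)-F(x^+,y^+)\le-\frac7{200l}\|g\|^2+\frac1{20l}\|\xi^y\|^2.\tag{12}$$

*Primal tracking.* The update of $x$ gives $\nabla_xF(x^+,y^+)=\nabla_xf(x^+,y^+)-\nabla_xf(x,\bar y)-\xi^x$. Strong convexity gives $\|x^+-x\|^2\le\frac4{5l}[e(x,y)+e(x^+,y)]$. Therefore
$$2e(x^+,y^+)\le\frac{\|\nabla_xF(x^+,y^+)\|^2}{5l}\le\frac{12}{25}\big[e(x,y)+e(x^+,y)\big]+\frac{3\|g\|^2}{500l}+\frac{3\|\xi^x\|^2}{5l}.\tag{13}$$

*Putting the pieces together.* The left sides of (11), (12) and (13) sum to $E^+$. Since $\frac{12}{25}\le1-a$ and $\frac1{50}+\frac3{500}<\frac7{200}$,
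$$E^+\le(1-a)E+a\langle\xi^y,m-\hat y\rangle+\frac3{5l}\|\xi\|^2.$$
Multiplying by $5(1+\frac a2)\le5.5$ gives the bound on $\nu$. The point $m$ is a convex combination of $y$ and $v$, so (7) gives $\tau\|m-\hat y\|^2\le2E$. Hence $\|\psi\|^2\le2.42E/l\le W/l$. ∎

**Proof of Theorem 2.** Lemma C.1 gives $\mathbb E\nu_t\le8\sigma^2/(lB)$. Insert this and $1/\gamma=15000\sqrt{\kappa\chi}$ into (10). ∎

**Lemma C.2 (Fixed primal center).** Let $\varrho=\infty$ and $r=0$. Suppose $\mathbb EW_0\le\eta_0$, and let $0<\eta\le\eta_0$. With suitable batch sizes, Algorithm 2 reaches a last iterate with $\mathbb EW\le\eta$ using
$$O\Big(\sqrt{\kappa\chi}\log\frac{2\eta_0}\eta+\frac{\kappa\chi\sigma^2}{l\eta}\Big)$$
oracle calls.

*Proof.* By (8), $\mathbb EW_{t+1}\le(1-\gamma)\mathbb EW_t+8\sigma^2/(lB)$. So $\lceil2/\gamma\rceil$ iterations with $B=1+\lfloor16\sigma^2/(l\gamma\eta')\rfloor$ reduce a bound $2\eta'$ on $\mathbb EW$ to $\eta'$. Sum the costs over $\eta'=2^j\eta$ for $j=\lceil\log_2(\eta_0/\eta)\rceil,\dots,0$. ∎

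## D Proof of Proposition 1

Let $(z^0,w^0)$ be the given point, and write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Set
$$K=\lceil\log_2\kappa\rceil,\qquad p_k=6l\,2^k,\qquad\epsilon_k=2^{-(K-k)/4}\epsilon.$$
For $k=0,\dots,K$, apply Lemma C.2 with $p=p_k$, starting from $(z^k,w^0)$, with target $\eta=\epsilon_k^2/p_k$. Let $z^{k+1}$ be the last $x$-iterate. The output is the last iterate $(x,y)$ of stage $K$.

**Accuracy of the stages.** Let $x_k^*$ minimize $\Phi+\frac{p_k}2\|\cdot-z^k\|^2$, and put $\pi_k=p_k\|z^k-x_k^*\|_2=\|\nabla\Phi(x_k^*)\|_2$. Then $\pi_0\le\epsilon$. Lemma A.3(a) gives $p_k\|z^{k+1}-x_k^*\|_2\le\sqrt5\epsilon_k$. Strong convexity of the next subproblem gives
$$(p_{k+1}-l)\|x_{k+1}^*-x_k^*\|\le\|\nabla\Phi(x_k^*)\|+p_{k+1}\|x_k^*-z^{k+1}\|.$$
Consequently,
$$\pi_{k+1}\le\frac{p_{k+1}}{p_{k+1}-l}\pi_k+C\epsilon_k.$$
The product of these ratios is bounded by an absolute constant, and $\sum_k\epsilon_k\le C\epsilon$. Hence $\pi_k\le C\epsilon$ for all $k$. It follows that $\|z^{k+1}-z^k\|_2\le C\epsilon/p_k$, and so $\|z^k-z^0\|_2\le C\epsilon/l$.

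**Cost.** The last estimate uses only the stages before $k$. Together with $\mathbb E\mathcal M(z^0,w^0)\le\epsilon^2$, it gives $\mathbb E\|\nabla f(z^k,w^0)\|^2\le C\kappa\epsilon^2$. By Lemmas A.1(b) and A.3(c), stage $k$ may take $\eta_0=C\kappa\epsilon^2/\mu$. Then $\eta_0/\eta\le C\kappa^3$, and the total cost is at most
$$C\sum_{k=0}^K\Big(\sqrt{\kappa\chi}\log(2\kappa)+\frac{\kappa\chi\sigma^2}{\epsilon^2}2^{(K+k)/2}\Big)=O\Big(\sqrt{\kappa\chi}\log^2(2\kappa)+\frac{\kappa^2\chi\sigma^2}{\epsilon^2}\Big).$$

**Stationarity of the output.** Since $p_K\ge6\kappa l$,
$$\|\nabla\Phi(x)\|_2\le\pi_K+2\kappa l\|x-x_K^*\|_2\le C\epsilon.$$
Next, $\nabla_xf(x,y)=\nabla_xF(x,y)-p_K(x-z^K)$ and $\|\nabla_xF(x,y)\|^2\le2(p_K+l)e(x,y)\le Cp_KW$. Thus $\|\nabla_xf(x,y)\|_2\le C\epsilon$.

Finally, (5) and smoothness give $\|\nabla_yF(\hat x,y)\|^2\le6l[Q-F(\hat x,y)]\le6l[Q-D(y)]$. Hence
$$\|\nabla_yf(x,y)\|\le\|\nabla_yF(\hat x,y)\|+l\|x-\hat x\|+2\tau\|y-w\|\le C\sqrt{lW}.$$
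So $\kappa\,\mathbb E\|\nabla_yf(x,y)\|^2\le C\kappa l\epsilon^2/p_K\le C\epsilon^2$. ∎

## E Proofs for Local Curvature

**Proof of Theorem 3.** Let $c_0$ be a small absolute constant, fixed in the invariance step below. Set
$$\bar W=\min\Big\{\Delta,\frac{c_0\varrho^2}{\kappa l}\Big\},\qquad r=\sqrt{\bar W/p},\qquad\zeta=\frac{\gamma\sqrt{l\bar W}}{12},$$
$$T=\Big\lceil\frac{l\Delta}{\gamma\epsilon^2}\Big\rceil,\qquad B=1+\Big\lfloor\frac{\sigma^2}{\gamma\epsilon^2}\Big\rfloor,\qquad s^2=\frac{\sigma^2}B\le\gamma\epsilon^2.$$
Since $\gamma\ge1/(15000\kappa)$, condition (3) implies
$$\epsilon^2\le c'\gamma^3l\bar W^2/\Delta\le c'\gamma^3l\bar W.\tag{14}$$
Here $c'\le1$ can be made as small as we wish by decreasing $c$ in (3).

*Warm start.* Apply Lemma C.2 from $(x_0,y_0)$ with the curvature $(l,\infty)$, which is always valid, and with target $\bar W/900$. Its last iterate $(x,y)$ satisfies $P(x_0)-\Psi(y;x_0)+e(x,y)\le W$.

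Start the main run from this $(x,y)$, with the same primal center, with $v=w=y$, and with the given $\tau$. From now on, $W_t$ refers to the main run. By Lemma A.3(c) and Markov's inequality, $W_0\le\bar W$ with probability at least $0.99$.

*Outlier rejection.* In the main run, form each gradient estimate from three independent batch means $X_1,X_2,X_3$ of size $B$. Use $X_1$ if $\|X_1-X_2\|\le\zeta$, and use $X_3$ otherwise. Conditionally on the past, the error $\xi$ of this estimate satisfies
$$\mathbb E\|\xi\|^2\le2s^2,\qquad\|\mathbb E\xi\|\le\frac{\sqrt2s^2}\zeta,\qquad\mathbb P(\|\xi\|>2\zeta)\le\frac{48s^4}{\zeta^4}.\tag{15}$$
To see this, let $\xi_i$ be the error of $X_i$.

- The first bound follows from $\|\xi\|^2\le\|\xi_1\|^2+\|\xi_3\|^2$.
- The rejection event $\mathcal R$ has probability at most $2s^2/\zeta^2$ and is independent of $\xi_3$. Thus $\mathbb E\xi=-\mathbb E[\xi_1\mathbf1_{\mathcal R}]$, and Cauchy–Schwarz gives the second bound.
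- If $\|\xi\|>2\zeta$, at least two of the $\|\xi_i\|$ exceed $\zeta/2$. This has probability at most $3(4s^2/\zeta^2)^2$.

Let $\mathcal E$ be the event that $W_0\le\bar W$ and $\|\xi_t\|\le3\zeta$ for all $t<T$. By (14) and (15),
$$\mathbb P(\mathcal E^c)\le0.01+\frac{96Ts^4}{\zeta^4}\le0.01+\frac{C\Delta\epsilon^2}{\gamma^3l\bar W^2}\le0.02.$$

*Invariance.* We show by induction that $W_t\le\bar W$ on $\mathcal E$ for all $t\le T$. Suppose this holds at $t$. For small $c_0$, the center $q_t$ is regular. Lemma A.4 gives $\Gamma_{t+1}\le2\bar W$, so $q_{t+1}$ is regular too. By (4) and the update of $x$,
$$p\|x_{t+1}-\hat x\|\le l\|x_t-\hat x\|+l\|\bar y_t-\hat y\|+3\zeta.$$
Combining this with (7),
$$\|\nabla_yf(x_{t+1},\bar y_t)\|\le2\sqrt{\tau\Gamma_t}+l\|x_{t+1}-\hat x\|+l\|\bar y_t-\hat y\|\le C\sqrt{\kappa l\bar W}\le\varrho$$
for small $c_0$. So Lemma C.1 applies, and (8) gives
$$W_{t+1}\le\Big(1-\gamma+\frac\gamma{100}+\frac\gamma4+\frac{\gamma^2}4\Big)\bar W\le\bar W.$$

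*Descent.* Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Define the martingale sum
$$Z=\sum_{t<T}\mathbf1\{W_t\le\bar W\}\langle\psi_t,\xi_t^y-\mathbb E_t\xi_t^y\rangle.$$
It satisfies $\mathbb EZ^2\le2Ts^2\bar W/l\le C\Delta^2$. When $W_t\le\bar W$, (15) and Young's inequality give
$$\langle\psi_t,\mathbb E_t\xi_t^y\rangle\le\beta W_t+\frac{s^4}{2\beta l\zeta^2}.$$
Sum (9) on $\mathcal E$ and use $W_t\le U_t/5$:
$$\mathbf1_{\mathcal E}\,\frac{4\beta}5\sum_{t<T}U_t\le2\Delta+|Z|+\frac4l\sum_{t<T}\|\xi_t\|^2+\frac{Ts^4}{2\beta l\zeta^2}.$$
The third term on the right has expectation at most $16Ts^2/l\le C\Delta$. The fourth is at most $C\Delta\epsilon^2/(\gamma^2l\bar W)\le C\Delta$ by (14). Hence $\mathbb E[\mathbf1_{\mathcal E}U_t]\le C\epsilon^2/l$ at the random output index $t$.

By Markov's inequality, with probability at least $0.9$ the event $\mathcal E$ holds and $U_t\le C\epsilon^2/l$. This constant does not depend on $c'$, so for small $c'$ we also have $U_t<\bar W/2=pr^2/2$. Then $\|x_t-z_t\|<r$, and Lemma A.4 gives $\mathcal M(q_t)\le C\epsilon^2$.

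*Translation and cost.* Apply Proposition 1 to $q_t$ with the curvature $(l,\infty)$. Conditionally on the event above, Markov's inequality gives $\mathcal S\le C\epsilon^2$ with probability at least $0.9$. The overall success probability therefore exceeds $3/4$.

The main run makes $6TB$ calls, which is the stated order. Since $\bar W\ge\epsilon^2/l$, the other two phases cost
$$O\Big(\kappa\log\frac{2l\Delta}{\epsilon^2}+\kappa\log^2(2\kappa)+\frac{\kappa^3\sigma^2}{\epsilon^2}\Big).$$
This is absorbed because $l\Delta/\epsilon^2\ge\kappa^3$. ∎

**Proof of Corollary 2.** By Theorem 3, it suffices to show that $f$ has dual curvature $(\mu,\varrho)$ with $\varrho=\mu r_0/4$. Let $\|\nabla_yf(x,y)\|\le\varrho$ and $d=\|y'-y\|$. The error bound gives a maximizer $y^*$ of $f(x,\cdot)$ within distance $\varrho/\mu$ of $y$. At this point $\nabla^2_{yy}f(x,y^*)\preceq0$.

If $d\le3\varrho/\mu$, the segment $[y,y']$ lies within distance $r_0$ of $y^*$. The Hessian is at most $\mu I$ along it, which gives (2).

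If $d>3\varrho/\mu$, then
$$\langle\nabla_yf(x,y),y'-y\rangle+\frac\mu2d^2\ge\frac{3\varrho^2}{2\mu}\ge\Phi(x)-f(x,y)\ge f(x,y')-f(x,y),$$
which again gives (2). ∎

## F Proofs for the Lower Bounds

The auxiliary notation of this appendix is independent of that of the earlier ones. Write $t_-=\max\{-t,0\}$ and $t_+=\max\{t,0\}$, applied coordinatewise to vectors.

### F.1 A dual block

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $S'>0$ on $(0,1)$ and $S(\frac12)=\frac12$. Let $\phi(t)=S((t+2)/8)$. Then $\phi(2)=\frac12$ and $\phi'\ge c$ on $[-1,2]$. Fix $c_1\in(0,1]$ with $c_1|\phi''|\le\frac12$, and define
$$\Theta(t,h)=(\tfrac12-h)_+^2+c_1(1-\phi(t))S(2-4h).$$
Since $S(t)\le Ct_+^2$,
$$0\le\Theta\le C(\tfrac12-h)_+^2,\qquad\partial_h\Theta\le-2(\tfrac12-h)_+.\tag{16}$$

Let $N$ be a positive multiple of $4$, and let $n\ge1$. The variable $\omega$ consists of $N$ *paths* $\omega_i\in\mathbb R^{3n}$. The first $n$ entries of a path form its *head*, and the last $n$ form its *tail*. Let $u_i$ and $v_i$ be the sums over the head and the tail of $\omega_i$, divided by $\sqrt n$. Define
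$$H(u,v)=\frac1N\Big[\phi(u_1)+\sum_{i=2}^NS(v_{i-1})\phi(u_i)\Big],\qquad L(\omega)=\frac{n^2}2\sum_{i=1}^N\sum_{j<3n}(\omega_{i,j+1}-\omega_{i,j})^2.$$
For $s\in[0,1]$ and $t\in\mathbb R$, let
$$\mathcal K=s^2\,\Theta\Big(t,H\big(\tfrac{\sqrt N}su,\tfrac{\sqrt N}sv\big)\Big)+\frac12\|u_-\|^2,$$
where the first term is $0$ at $s=0$. Finally, set
$$\mathcal G(s,t,\omega)=\mathcal K+L,\qquad\mathcal H(s,t,\omega)=\mathcal G(s,t,\omega)+c_1s^2\phi(t).$$
The nonzero eigenvalues of $\nabla^2L$ are $4n^2\sin^2(\pi j/(6n))$ for $1\le j<3n$. They lie in $[1,4n^2]$.

We order the coordinates of $(\omega,t)$ in *groups*. For each $i=1,\dots,N/4$ in turn, list the head of $\omega_i$, then its $n$ middle entries one at a time, then its tail. One final group contains the remaining paths and $t$.

**Lemma F.1.**

(a) The function $\mathcal H-L$ has a $C$-Lipschitz gradient in $(s,t,\omega)$, and $|\partial_s\mathcal H|\le C$. Moreover, $\nabla\mathcal H(0,t,0)=0$.

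(b) We have $\min_\omega\mathcal G(s,t,\omega)=0$. For all $t,t'$, we have $\mathcal G(s,t',\omega)\le CN\|\nabla_\omega\mathcal G(s,t,\omega)\|^2$.

(c) If $(\omega,t)$ is supported on the first $j\ge0$ groups, then $\nabla_{(\omega,t)}\mathcal H$ is supported on the first $j+1$. If group $j+1$ is a head, the gradient on it has norm at most $C/\sqrt N$.

*Proof.* (a) Put $q=(u,v)$. The map $\omega\mapsto q$ has orthonormal rows. The gradient of $H(\sqrt Nq)$ has entries of size $O(N^{-1/2})$. Its Hessian has bounded entries, at most two of them nonzero in each row. Thus $k(t,q)=\Theta(t,H(\sqrt Nq))$ is bounded, and so are its first and second derivatives in operator norm. (The term $(\frac12-h)_+^2$ is only $C^{1,1}$. The bounds hold uniformly for its mollifications, which suffices.)

For $s>0$, let $\tilde q=q/s$. The second derivatives of $s^2k(t,q/s)$ are
$$k_{qq},\quad k_q-k_{qq}\tilde q,\quad2k-2k_q^\top\tilde q+\tilde q^\top k_{qq}\tilde q,\quad s^2k_{tt},\quad sk_{tq},\quad2sk_t-sk_{tq}^\top\tilde q,$$
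evaluated at $(t,\tilde q)$. Any derivative of $k$ that involves coordinate $j$ of $q$ vanishes when $|\tilde q_j|>6/\sqrt N$. The explicit factors $\tilde q$ may therefore be replaced by a truncation of norm at most $6\sqrt2$. Hence all six expressions are bounded.

The gradient of $s^2k(t,q/s)$ is uniformly $O(s)$, so it extends continuously by zero to $s=0$. The remaining terms $\frac12\|u_-\|^2$ and $c_1s^2\phi(t)$ satisfy the claims directly.

(b) We have $\mathcal G\ge0$, with equality when all entries of $\omega$ equal a large constant. Let $g=\|\nabla_\omega\mathcal G(s,t,\omega)\|$.

The entries of $\nabla_{\omega_i}L$ sum to zero, so those of $\nabla_{\omega_i}\mathcal G$ sum to $\sqrt n(\partial_{u_i}\mathcal K+\partial_{v_i}\mathcal K)$. Both partial derivatives are nonpositive. Cauchy–Schwarz therefore gives $\|\nabla_\omega\mathcal K\|\le\sqrt3g\le2g$, and hence $\|\nabla L\|\le3g$. It follows that
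$$\|u_-\|\le2g,\qquad L\le\tfrac92g^2,\qquad\|u-v\|\le\sqrt2\operatorname{dist}(\omega,\ker\nabla^2L)\le5g.$$

By (16), it remains to prove $s^2(\frac12-h)_+^2\le CNg^2$, where $h=H(\tilde u,\tilde v)$ and $(\tilde u,\tilde v)=\sqrt N(u,v)/s$. This is immediate if $s\le5\sqrt Ng$. Otherwise $\tilde u_i\ge-1$ and $\tilde v_i\ge\tilde u_i-1$ for all $i$.

If every $\tilde u_i\ge2$, then $h\ge\frac12$ and there is nothing to prove. If not, take the first $i$ with $\tilde u_i<2$. Either $i=1$ or $S(\tilde v_{i-1})=1$. By (16),
$$2g\ge|\partial_{u_i}\mathcal K|\ge\frac{2s}{\sqrt N}(\tfrac12-h)_+\phi'(\tilde u_i)\ge\frac{cs}{\sqrt N}(\tfrac12-h)_+.$$

(c) We may assume that group $j+1$ belongs to a path $i\le N/4$. Then $v_{i'}=0$ for $i'\ge i$, and $\omega_{i'}=0$ for $i'>i$. Since $S(0)=S'(0)=0$, the derivatives of $\mathcal K$ in these variables vanish. The term $L$ couples only neighboring entries of a path. For $s>0$ we have $h\le i/N\le\frac14$, so $S(2-4h)=1$ and $\partial_t\mathcal H=0$. The same is clear for $s=0$.

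If group $j+1$ is a head, then $\omega_i=0$. The gradient on that head has norm $|\partial_{u_i}\mathcal K|\le C/\sqrt N$. ∎

### F.2 Proof of Theorem 4

Let $C_1$ be a large absolute constant, and then choose $c_2>0$ small. Take $n=\lfloor\sqrt{l/\tau}\rfloor$, and let $N$ be the largest multiple of $4$ that is at most $c_2\chi$. For large $\chi_0$ we have $N\ge c_2\chi/2$. Each instance below has an amplitude $A$, and we put $\lambda_\omega=\sqrt{\tau/(C_1A)}$.

**The oracle.** Both instances have ordered groups with the support property of Lemma F.1(c). In both, the gradient on a newly reached head has norm at most $CA\lambda_\omega/\sqrt N\le\bar g$, where $\bar g=C\sqrt{A\mu}$. Let $\pi=\min\{1,\bar g^2/\sigma^2\}$, with $\pi=1$ if $\sigma=0$.

Consider a query whose last nonzero group is $j$, with $j=0$ at the origin. If group $j+1$ is a head, the oracle multiplies the gradient on it by $\theta/\pi$, where $\theta$ is a fresh Bernoulli$(\pi)$ variable. All other entries are exact. This oracle is unbiased and has variance at most $\sigma^2$.

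For a zero-respecting algorithm, each call increases the index of the furthest revealed group by at most one. It can advance to a head only if $\theta=1$. Suppose there are $m$ heads, and hence more than $mn$ groups. Reaching the last group requires more than $mn$ calls and at least $m$ successes. By Markov's inequality, with probability at least $3/4$ the last group is still hidden after
$$\max\Big\{mn,\frac m{4\pi}\Big\}\ge c\,m\Big(\sqrt{\frac l\tau}+\frac{\sigma^2}{A\mu}\Big)\tag{17}$$
or fewer calls.

**The first two terms.** For $x\in\mathbb R^K$, with the convention $x_0=1$, define
$$f_1(x,\omega^1,\dots,\omega^K)=\frac12\|x_-\|^2-\sum_{k=1}^K\mathcal H\big(S(x_{k-1}),x_k,\omega^k\big).$$
Concatenate the groups of the $K$ blocks. A block with $x_{k-1}=0$ and $\omega^k=0$ contributes no gradient, so the support property carries over. There are $m=KN/4$ heads, and $x_K$ lies in the last group.

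By Lemma F.1(b), the primal function is
$$\Phi_1(x)=\frac12\|x_-\|^2-c_1\sum_{k=1}^KS(x_{k-1})^2\phi(x_k),$$
and $\Phi_1-f_1\le CN\|\nabla_\omega f_1\|^2$. Also $\Phi_1(0)-\inf\Phi_1\le K$.

Suppose $x_K=0$, and take the first $k$ with $x_k<1$. Every term of $\partial_k\Phi_1$ is nonpositive, so $|\partial_k\Phi_1(x)|\ge(x_k)_-+c_1\phi'(x_k)\ge c$.

Now let $f(x,y)=Af_1(\lambda_xx,\lambda_\omega y)$, where $\lambda_x=\sqrt{l/(C_1A)}$. Each variable occurs in at most two blocks. Lemma F.1 gives the following.

- *Smoothness.* All Lipschitz constants in Assumption 1 are at most $(Cl+4n^2\tau)/C_1\le l$.
- *Curvature.* Since $-L$ is concave, $f(x,\cdot)$ is weakly concave with modulus $C\tau/C_1\le\tau$.
- *PL condition.* We have $\Phi-f\le(CC_1N/\tau)\|\nabla_yf\|^2\le\|\nabla_yf\|^2/(2\mu)$, by the choice of $c_2$.

Whenever $x_K=0$, we have $\|\nabla\Phi(x)\|\ge c\sqrt{lA}$. Choose $A=C_2\epsilon^2/l$, with $C_2$ large enough that this exceeds $2\epsilon$. Let $K=\lfloor\Delta/(2A)\rfloor$.

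At the origin, $\nabla_xf=0$ and $\|\nabla_yf\|\le\bar g$. Lemma A.1(b) gives $b(0,0)\le CA$. For $\epsilon^2\le cl\Delta$, the total initial gap is at most $AK+CA\le\Delta$, and $K\ge\Delta/(4A)$. Then (17) is at least
$$c\,\frac{l\Delta}{\epsilon^2}\,\chi\Big(\sqrt{\frac\kappa\chi}+\frac{\kappa\sigma^2}{\epsilon^2}\Big).$$

**The third term.** Let $x$ be a scalar, let the dual variable be $y=(t,\omega)$, and define
$$f_2(x,t,\omega)=xt-\frac12t^2-\mathcal H(1,t,\omega).$$
Append $\{x\}$ as a new last group. The support property holds, with $m=N/4$.

By the choice of $c_1$, the function $f_2$ is $\frac12$-strongly concave in $t$. Its primal function is
$$\Phi_2(x)=\max_t\Big\{xt-\frac12t^2-c_1\phi(t)\Big\}.$$
Let $t^*(x)$ be the maximizer. Since $\phi'(0)>0$, the derivative $\Phi_2'(0)=t^*(0)$ is a nonzero absolute constant. Also $\Phi_2(0)-\inf\Phi_2\le1$. Strong concavity in $t$ and Lemma F.1(b) give
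$$\Phi_2(x)=f_2(x,t^*,\omega)+\mathcal G(1,t^*,\omega)\le f_2+|\partial_tf_2|^2+CN\|\nabla_\omega f_2\|^2,\tag{18}$$
where the right side is evaluated at $(x,t,\omega)$ for any $t$.

Let $f=Af_2(\lambda_xx,\lambda_tt,\lambda_\omega\omega)$, now with $\lambda_t=\sqrt{2\mu/A}$ and $\lambda_x=l/(2A\lambda_t)$. The only term involving $x$ is $\frac l2xt$. For large $\chi_0$ we have $\lambda_t\le\lambda_\omega$, so smoothness and curvature follow as before. Inequality (18) gives the PL condition with constant $\mu$.

We have $|\Phi'(0)|=A\lambda_x|t^*(0)|\ge c\sqrt{\kappa lA}$. Choose $A=C_2\epsilon^2/(\kappa l)$, with $C_2$ large enough that this exceeds $2\epsilon$. The total initial gap is at most $CA\le\Delta$, and (17) is at least $c\kappa^2\chi\sigma^2/\epsilon^2$.

At the origin, $\nabla_xf=0$ and $\|\nabla_yf\|\le\bar g\le C\epsilon/\kappa$. This is at most $\epsilon/\sqrt\kappa$ because $\kappa\ge\chi_0$ is large. Hence the origin is an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of $f$.

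Choosing whichever of the two instances gives the larger bound proves the theorem. ∎
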